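# The Constrained Knowledge Gradient Converges Exponentially at a Vertex Optimum, Despite Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In many expensive optimisation problems the objective is measured with noise while the constraints are evaluated exactly. The constrained Knowledge Gradient (cKG) of Ungredda and Branke was designed for this setting. We ask whether the noise limits how fast it converges, and show that the answer depends on how many constraints are active at the optimum. With fewer active constraints than the dimension $d$, no algorithm achieves an opportunity cost of smaller order than $1/n$ after $n$ evaluations. With $d$ active constraints, the opportunity cost of cKG decays exponentially, almost surely under its Gaussian process prior. If cKG is maximised accurately and $O(\log^d n)$ evaluations are placed on a grid, the bound improves to $\exp(-n^{2-o(1)})$ in every dimension. No grid is needed when $d=1$.

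## 1 Introduction

The best design for an engineering or simulation problem often uses up every available margin, so that it lies where several constraints meet. The objective then decides which such vertex is best, but the constraints alone decide where that vertex is.

This matters for Bayesian optimisation (BO) when the two kinds of information differ in quality. Ungredda and Branke (2021) introduced cKG for a noisy objective and deterministic black-box constraints. One of their three synthetic benchmarks, Test Function 2, has two variables and two active constraints (Lin et al., 2025). On such a problem an algorithm could in principle stop averaging noise and start solving equations. However, cKG is not told that the optimum is a vertex, looks only one step ahead, and forfeits the whole objective value if its recommendation is slightly infeasible. Does it escape the noise nevertheless?

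We show that it does. Our contributions are as follows.

1. We prove that cKG converges exponentially at a vertex optimum. This holds on a continuous domain of any dimension, from any initial design, and even if the acquisition function is maximised only to within a factor of two.
2. We prove the bound $\exp(-n^{2-o(1)})$ under accurate maximisation and, for $d\ge2$, a polylogarithmic number of grid evaluations.
3. We show that the vertex condition is needed: with fewer than $d$ active constraints, no algorithm beats the order $1/n$.

Section 2 discusses earlier work and Section 3 sets out the problem. Section 4 describes the algorithm and the results, and Section 5 discusses limitations. Formal statements and proofs are in Appendix A.

## 2 Literature Review

Scott et al. (2011) developed the Knowledge Gradient (KG) for continuous design spaces. Bect et al. (2019) proved its consistency by showing that one-step gains are summable, an argument that we reuse. Ryzhov (2016) derived its limiting allocation on finite sets from the Gaussian tail of the acquisition value. For cKG, Ungredda and Branke (2021) studied convergence on a finite design space, without a rate. Lin et al. (2025) extended the method to decoupled evaluations.

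The rates we know of for constrained BO are polynomial. Wang et al. (2025) obtained $O(n^{-1/2}\log^{(d+1)/2}n)$ for constrained Expected Improvement with the squared exponential kernel and no noise. Jing et al. (2026) gave a sublinear rate for the KKT residual of a local method.

Faster rates are known for unconstrained problems with an exact objective. De Freitas et al. (2012) proved $O(\exp(-cn/\log^{d/4}n))$ for a branch and bound algorithm. Munos (2011) obtained exponential rates when the local smoothness is known. Iwazaki (2025) gave a stretched exponential rate for GP-UCB whose exponent deteriorates with $d$. Our bounds concern only vertex optima, but they allow objective noise and unknown constraints, and the second is faster than all of these rates.

Two classical ideas lie behind our results. Shapiro and Homem-de-Mello (2000) showed that sampling noise eventually stops affecting a sharp optimum when the feasible set is known. Quasi-Newton methods converge superlinearly by learning derivatives from their own iterates (Broyden et al., 1973), which Hennig and Kiefel (2013) interpret as Gaussian inference. Tang et al. (2025) build Newton steps into BO explicitly, whereas we show that similar behaviour arises from one-step lookahead. Adding space-filling points to improve a rate follows Bull (2011).

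## 3 Problem Definition

Let $\mathbb X\subset\mathbb R^d$ be a compact box. We seek the maximiser $x^*$ of $f$ over
$$F=\{x\in\mathbb X: c_i(x)\le0,\ i=1,\dots,K\}.$$
An evaluation at $x$ returns $c_1(x),\dots,c_K(x)$ exactly, together with $f(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. As in Ungredda and Branke (2021), an infeasible recommendation is worth zero, so the opportunity cost is
$$\mathrm{OC}(x)=f(x^*)-f(x)\mathbf 1\{x\in F\}.$$

We count the box bounds among the inequalities of a $C^2$ problem $\psi=(f,c_1,\dots,c_K)$. We call $\psi$ *regular* if

- the optimum $x^*$ is unique and $f(x^*)>0$;
- the active inequalities have linearly independent gradients and positive Lagrange multipliers;
- the Hessian of the Lagrangian is negative definite on their common tangent space.

Let $\mathcal V$ be the set of regular problems with $d$ active inequalities, at least one of which is a black-box constraint. For these *vertex problems* the third condition is vacuous. Let $\mathcal N$ be the set of regular problems with fewer than $d$ active inequalities. We leave aside the remaining regular case, a strictly feasible corner of the box.

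## 4 Convergence of the cKG Algorithm

### 4.1 Statistical Model

The functions $f,c_1,\dots,c_K$ are independent centred Gaussian processes with a common, known squared exponential kernel. After rescaling, $k(x,x')=\exp(-|x-x'|^2/2)$. Probabilities refer to this prior and the noise. The prior has full support in $C^2$ and $\mathcal V$ is open and nonempty, so $\mathbb P(\psi\in\mathcal V)>0$.

After $n$ evaluations, $f$ has posterior mean $\mu_n$ and covariance $k_n$. Constraint $i$ has posterior mean $\hat c_{n,i}$. The constraints share a covariance $k_n^c$ and a standard deviation $s_n(x)=k_n^c(x,x)^{1/2}$. Evaluating $x=x_{n+1}$ gives
$$\mu_{n+1}=\mu_n+b_nZ_0,\qquad \hat c_{n+1,i}=\hat c_{n,i}+h_nZ_i,\tag{1}$$
where the $Z_i$ are independent standard normals and
$$b_n=\frac{k_n(\cdot,x)}{\sqrt{k_n(x,x)+\sigma^2}},\qquad h_n=\frac{k^c_n(\cdot,x)}{s_n(x)}.$$
We put $h_n=0$ if $s_n(x)=0$. The two covariances decrease by $b_n\otimes b_n$ and $h_n\otimes h_n$.

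### 4.2 Recommended Solution and Acquisition Function

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the first $n$ evaluations, and let
$$\mathrm{PF}_n(x)=\mathbb P_n(x\in F),\qquad U_n=\mu_n\mathrm{PF}_n,\qquad V_n=\sup_{\mathbb X}U_n.$$
The recommendation $x_r^n$ maximises $U_n$. By upper semicontinuity a maximiser exists when $V_n>0$, which is the only case we need. Since $U_n(x)$ is a martingale, the acquisition function is
$$\mathrm{cKG}_n(x)=\mathbb E_n[V_{n+1}\mid x_{n+1}=x]-V_n.$$

Let $\epsilon_n=\sup_x\mathrm{cKG}_n(x)$. A *cKG policy* is a measurable sampling rule with
$$\mathrm{cKG}_n(x_{n+1})\ge(1-\eta_n)\epsilon_n\qquad\text{for all }n\notin S.$$
Here $0\le\eta_n\le1/2$, and $S$ is a deterministic set of density zero. For the original algorithm, $S$ consists of the steps of the initial design.

### 4.3 Convergence Rates

For almost every vertex problem and noise sequence, any cKG policy satisfies
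$$\mathrm{OC}(x_r^n)\le e^{-cn}$$
for some $c>0$ and all large $n$ (Theorem 1).

The faster rate uses the following condition.

**(G)** For all large $n$, the first $n$ evaluated points contain a Cartesian grid with at least $\log n$ values per coordinate.

Nested grids achieve this with $O(\log^d n)$ steps in $S$. If $\eta_n\le e^{-n}$, and either (G) holds or $d=1$, then
$$\mathrm{OC}(x_r^n)\le\exp(-n^{2-o(1)})$$
(Theorem 2). The posterior variance of $f$ remains of order at least $1/n$ at every point throughout. On $\mathcal N$, that variance limits the opportunity cost of every algorithm (Theorem 3).

The mechanism is as follows. Late in the run, one evaluation is very unlikely to change which vertex looks best. Its value then comes almost entirely from narrowing the safety margin between the recommendation and the vertex. Some evaluation always recovers a fixed fraction of the associated loss, which gives the exponential rate. Once the constraint gradients are known moderately well, consecutive cKG steps reduce their uncertainty geometrically. The contraction factor per step then becomes exponentially small.

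## 5 Conclusion

At a vertex optimum, objective noise does not restrict cKG to a polynomial rate. The method identifies the right vertex and refines it as a root finder would, without any switching rule.

Several limitations remain. First, the results are almost sure and asymptotic. Their constants depend on the problem, so they do not bound the opportunity cost averaged over the prior. Second, we have not removed (G) for $d\ge2$. Third, the exponent 2 is exact for the acquisition value, but we do not prove a matching lower bound for the opportunity cost. Finally, we assume a common known kernel and the exact acquisition function. Fitted hyperparameters and quantile approximations of cKG are not covered.

## A Theoretical Results

Lemmas 1 and 2 show that cKG learns the whole problem. Lemmas 3 to 7 describe its behaviour near a vertex and lead to Theorem 1. Lemmas 8 and 9 sharpen the contraction and lead to Theorem 2. Throughout, $\bar\Phi$ is the standard normal tail, and $c,C$ are positive constants that may change from line to line.

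### A.1 Exploration

Fix an integer $p>d/2+2$. Let $\|\cdot\|$ be the norm of the Sobolev space $H^p(\mathbb X)$, scaled to dominate the supremum norms of a function, its gradient and its Hessian. For tuples we take the largest component norm. The posterior mean $\psi_n=(\mu_n,\hat c_{n,1},\dots,\hat c_{n,K})$ is an $L^2$-bounded martingale, so it converges almost surely in this norm. Define
$$t_n=\mathbb E_n\|f-\mu_n\|^2,\qquad \tau_n^2=\mathbb E_n\|c_1-\hat c_{n,1}\|^2,\qquad \beta_n^2=\|b_n\|^2+\|h_n\|^2.$$

Both $t_n$ and $\tau_n$ are non-increasing. The function $s_n$ is bounded by $\tau_n$ and is $\tau_n$-Lipschitz. We have $k_n^c\preceq k_n\preceq k$ as kernels, and
$$\tau_n^2\le t_n,\qquad \sum_{n\ge N}\beta_n^2\le2t_N,\qquad t_n\ge k_n(x,x)\ge\frac{\sigma^2}{\sigma^2+n}.\tag{2}$$
The sum is bounded by telescoping. For the last inequality, reveal $f-f(x)k(\cdot,x)$. Each evaluation then adds at most $\sigma^{-2}$ to the precision of $f(x)$.

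**Lemma 1.** *(a) For every cube $Q\subset\mathbb X$ and $\alpha\in(0,1)$,*
$$t_n\le C\big(\sup_Qk_n(x,x)\big)^{1-\alpha},\qquad \tau_n\le C\big(\sup_Qs_n\big)^{1-\alpha}.$$
*(b) If $n$ is large and the design contains a Cartesian grid with at least $\log n$ values per coordinate, then $\tau_n\le n^{-2}$.*

*Proof:* Let $u$ lie in the unit ball of the reproducing kernel Hilbert space of $k$. By Cauchy–Schwarz, $|\partial^\nu u|^2\le\operatorname{Var}\partial^\nu f\le2^{|\nu|}\nu!$.

(a) The Taylor polynomial $P$ of $u$ of degree $q-1$ therefore satisfies $\|u-P\|_{C^p(\mathbb X)}\le C^q/\sqrt{q!}$. The polynomial inequalities of Chebyshev and Markov, applied in each coordinate, give $\|P\|_{C^p(\mathbb X)}\le C^q\sup_Q|P|$. Hence
$$\|u\|_{C^p(\mathbb X)}\le C^q\big(\sup_Q|u|+1/\sqrt{q!}\big).$$
Take the smallest $q\ge1$ with $1/\sqrt{q!}\le\sup_Q|u|$. The right side is then at most $C(\sup_Q|u|)^{1-\alpha}$.

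Let $Y$ be a derivative of $f$ of order at most $p$ at a point. The function $u=\operatorname{Cov}_n(f(\cdot),Y)/\sqrt{\operatorname{Var}_nY}$ lies in the unit ball and satisfies $u(x)^2\le k_n(x,x)$. Its corresponding derivative equals $\sqrt{\operatorname{Var}_nY}$. Integrating the resulting variance bounds gives the claim for $t_n$. The proof for $\tau_n$ is identical.

(b) Fix $x$. The function $u=k_n^c(\cdot,x)/s_n(x)$ lies in the unit ball and vanishes on a grid with $q=\lceil\log n\rceil$ values per coordinate. Append the coordinates of $x$ as last nodes, and expand $u(x)$ by the tensor Newton interpolation formula. Only divided differences of order $\nu$ with $\max_i\nu_i=q$ can be nonzero, and each is at most $\sup|\partial^\nu u|/\nu!$. Thus $s_n(x)=u(x)\le C^q/\sqrt{q!}$, which decays faster than any power of $n$. Now apply (a). ∎

The next lemma shows that the acquisition value can be small only if the posterior is concentrated.

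**Lemma 2.** *Almost surely on $\{\psi\in\mathcal V\}$, we have $t_n\to0$ and $\psi_n\to\psi$. Moreover, along $n\notin S$, $\epsilon_n\to0$ and, for every $\alpha\in(0,1/2)$,*
$$t_n=O\big((\log1/\epsilon_n)^{-(1-\alpha)/2}\big).\tag{3}$$

*Proof:* The gains $\mathrm{cKG}_n(x_{n+1})$ are nonnegative and their expectations sum to at most $\mathbb E\|f\|$. Hence $\epsilon_n\to0$ along $n\notin S$.

Fix a candidate $x$ with update function $b$ in (1). Put $v=b\,\mathrm{PF}_n$ and $\omega=\sup v-\inf v$. By Jensen's inequality in $Z_1,\dots,Z_K$, for any $x',x''$,
$$\mathrm{cKG}_n(x)+V_n\ge U_n(x')+\mathbb E\big(|v(x'')-v(x')|Z_0-2\|\mu_n\|\big)_+.$$
Taking the supremum over $x''$ and then over $x'$ gives
$$\epsilon_n\ge\mathbb E(\omega Z_0/2-2\|\mu_n\|)_+\ge\bar\Phi\big((4\|\mu_n\|+2)/\omega\big).$$
So, with $\omega_n=(\log1/\epsilon_n)^{-1/2}$ and uniformly in $x,z\in\mathbb X$,
$$k_n(x,x)\mathrm{PF}_n(x)\le\sqrt{k_n(z,z)}\,\mathrm{PF}_n(z)+O(\omega_n).\tag{4}$$

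Since $\|b_n\|\to0$, we have $k_n(x_{n+1},x_{n+1})\to0$. Taking $z=x_{n+1}$ shows that the left side of (4) tends to zero along $n\notin S$. If $\lim s_n(x)>0$, both of its factors would stay bounded away from zero. Hence $s_n\to0$ pointwise, and uniformly by Dini's theorem. Lemma 1 gives $\tau_n\to0$, so $\hat c_{n,i}\to c_i$.

A vertex problem has a strictly feasible cube $Q$, on which $\mathrm{PF}_n\to1$ uniformly. Thus $\sup_Qk_n(x,x)\to0$ and $t_n\to0$. For every $\varepsilon>0$ we have $\mathbb E[\|f-\mu_n\|^2\mathbf 1\{t_n\le\varepsilon\}]\le\varepsilon$, so Fatou's lemma gives $\mu_n\to f$.

A vertex problem also has an infeasible point $z$, for which $\mathrm{PF}_n(z)\le\bar\Phi(c/\tau_n)=O(t_n^2)$. By (4) and Lemma 1, $t_n=O(t_n^{2(1-\alpha)}+\omega_n^{1-\alpha})$. The first term is $o(t_n)$, which proves (3). ∎

### A.2 Exponential Convergence

Fix a deterministic $\psi^\circ\in\mathcal V$ of finite norm, with optimum $x^\circ$. Number its active black-box constraints $1,\dots,j$. Let $w(x)\in\mathbb R_+^{d-j}$ list the distances to the active sides of the box, and let $\mathbb X_0$ be the face $\{w=0\}$. Constants may now depend on $\psi^\circ$.

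**Lemma 3.** *There are $r,r_0,a>0$ such that the following hold whenever $\tilde\psi=(\tilde f,\tilde c_1,\dots,\tilde c_K)$ is within $3r$ of $\psi^\circ$.*

*(a) The map $(\tilde c_1,\dots,\tilde c_j,w)$ has a local inverse $\chi$ on $[-r_0,r_0]^j\times[0,r_0]^{d-j}$, with $C^2$ norm at most $C$. Its image contains the points of $\mathbb X$ within $2a$ of $x^\circ$, and $\xi=\chi(0)$ is within $a$ of $x^\circ$. On this image, $\tilde f\ge a$ and $\tilde c_i\le-a$ for $i>j$.*

*(b) For all $x\in\mathbb X$,*
$$\tilde f(x)\le\tilde f(\xi)-a|x-\xi|+C\max_i\tilde c_i(x)_+.\tag{5}$$

*Proof:* Part (a) follows from the inverse function theorem with parameters and continuity. Because the multipliers are positive, for small $r_0$ and $r$ the partial derivatives of $\tilde f\circ\chi$ lie in $[c,C]$ for the first $j$ coordinates and in $[-C,-c]$ for the others. This gives (5) on the image of $\chi$.

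Outside a fixed neighbourhood of $x^\circ$, the function $\max\{f^\circ(x^\circ)-f^\circ(x),\max_ic_i^\circ(x)\}$ has a positive lower bound, by uniqueness and compactness. Half of this bound persists for $\tilde\psi$ when $r$ is small. This gives (5) there, after decreasing $a$ and increasing $C$. ∎

In particular, $\xi$ is the optimum of $\tilde\psi$. By (a), the optima of two such problems satisfy
$$|\xi-\xi'|\le C\max_{i\le j}|\tilde c'_i(\xi)|.\tag{6}$$

By separability, countably many events of the form
$$\Omega^\circ=\{\psi\in\mathcal V,\ \|\psi-\psi^\circ\|<r\}$$
cover $\{\psi\in\mathcal V\}$. It suffices to prove Theorems 1 and 2 on one of them.

Let $t^\circ>0$ be a small constant, which we decrease finitely many times below. Call state $n$ *admissible* if $t_n\le t^\circ$ and $\|\psi_n-\psi^\circ\|\le3r$. Call it *central* if, in addition, $\|\psi_n-\psi^\circ\|\le r$. By Lemma 2, all late states are central on $\Omega^\circ$.

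In an admissible state, let $\chi_n$ and $\xi_n$ be the chart and vertex of $\psi_n$, and write $\chi_n(y)$ for $\chi_n(y,0)$. Define
$$g_n=\mu_n(\xi_n)-V_n,\qquad \delta_n=s_n(\xi_n),\qquad L_n=\log(1/g_n).$$
The *gap* $g_n$ is the value lost to uncertainty about feasibility. It splits into the cost of a safety margin and the cost of the remaining risk:
$$g_n=\gamma_n+\mu_n(x_r^n)p_n,\qquad \gamma_n=\mu_n(\xi_n)-\mu_n(x_r^n),\qquad p_n=1-\mathrm{PF}_n(x_r^n).$$

**Lemma 4.** *In an admissible state,*
$$a|x_r^n-\xi_n|\le\gamma_n\le g_n\le C\sqrt{\tau_n},\qquad p_n\le Cg_n,\qquad \delta_n\le C(\tau_n+L_n^{-1/2})g_n.$$

*Proof:* The point $\chi_n(-\sqrt{\tau_n}\,\mathbf 1)$ is infeasible with probability at most $K\bar\Phi(\tau_n^{-1/2})$. Hence $g_n\le C\sqrt{\tau_n}$ and $V_n\ge a/2$.

If $v=\max_i\hat c_{n,i}(x)>0$, then (5) gives
$$U_n(x)\le(\mu_n(\xi_n)+Cv)\bar\Phi(v/\tau_n)\le\mu_n(\xi_n)/2+C\tau_n<V_n.$$
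So all constraint means at $x_r^n$ are nonpositive, and (5) gives $\gamma_n\ge a|x_r^n-\xi_n|$. Since $\mu_n(x_r^n)\ge a/2$, we also get $\gamma_n\le g_n$ and $p_n\le Cg_n$.

Next, $|\hat c_{n,1}(x_r^n)|\le Cg_n$, and constraint 1 fails at $x_r^n$ with probability at most $Cg_n$. This forces $s_n(x_r^n)\le Cg_nL_n^{-1/2}$. The Lipschitz bound on $s_n$ completes the proof. ∎

We now show that one evaluation can always recover a fixed fraction of the gap. To bound $\epsilon_n$ from below, it is enough to name a point to evaluate and a rule for what to recommend afterwards. Our rules ignore the new objective observation, so they are valued using $\mu_n$.

**Lemma 5.** *There is $a_0\in(0,1)$ such that $\epsilon_n\ge a_0g_n$ in every admissible state.*

*Proof:* Suppose first that $\gamma_n\ge g_n/2$. Evaluate $\xi_n$, recommend it if it is feasible, and otherwise keep $x_r^n$. All constraint means at $\xi_n$ are nonpositive, so the gain is at least $2^{-K}\gamma_n$.

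Suppose instead that $\gamma_n<g_n/2$, so that $p_n\ge cg_n$. Put $s=s_n(x_r^n)$, and note that $0<s\le Cg_n$. For some $i$, the score $z=-\hat c_{n,i}(x_r^n)/s$ satisfies $cg_n\le\bar\Phi(z)\le Cg_n$. Hence $1\le z\le C\sqrt{L_n}$. As $zs<a$, we have $i\le j$.

Evaluate $x_r^n$. Let $x(u)$ be the curve through $x_r^n$ obtained by adding $u$ to the $i$th chart coordinate. Along it, the updated mean of constraint $i$ is
$$\pi(u)=-zs+u+Z_i\tilde h(u),$$
where $\tilde h$ is the update function restricted to the curve. Thus $\tilde h(0)=s$ and $|\tilde h''|\le C$.

For $Z_i\in I=(z,z+1/z]$ we have $0<\pi(0)\le s$, so $x_r^n$ is revealed to be infeasible. If $\pi(\sqrt s)$ and $\pi(-\sqrt s)$ are both positive, Taylor's theorem gives $|\pi'(0)|\le Cz\sqrt s$. Dividing by $Z_i$,
$$|1/Z_i+\tilde h'(0)|\le C\sqrt s.$$
This confines $Z_i$ to an interval of length $Cz^2\sqrt s$. For small $t^\circ$ that length is at most $1/(2z)$, because $z^3\sqrt s\le CL_n^{3/2}\sqrt{g_n}$. The rest of $I$ has probability at least $ce^{-z^2/2}/z\ge cg_n$.

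On that event, switch to a point $x(\pm\sqrt s)$ where $\pi\le0$. Otherwise keep $x_r^n$. Given $Z_i$ alone, the constraints at the new point are independent with nonpositive means. It is therefore worth at least $2^{-K}a$, whereas $x_r^n$ is worth zero. The gain is at least $cg_n$. ∎

Conversely, the gain of the chosen evaluation must come from the gap, apart from a Gaussian tail term. Let $\mathcal E_n=\{\|\psi_{n+1}-\psi_n\|\le2r\}$ and $Z=(Z_1,\dots,Z_j)$. If state $n$ is central, then on $\mathcal E_n$ state $n+1$ is admissible and, by (6),
$$|\xi_{n+1}-\xi_n|\le C\delta_n|Z|.\tag{7}$$

**Lemma 6.** *In a central state,*
$$\mathbb E_n[g_{n+1}\mathbf 1_{\mathcal E_n}]\le g_n+D_n-\big(\mathrm{cKG}_n(x_{n+1})-Ce^{-c/\beta_n^2}\big)_+,\tag{8}$$
*where $D_n=\mathbb E_n[(\mu_n(\xi_{n+1})-\mu_n(\xi_n))\mathbf 1_{\mathcal E_n}]$ satisfies $|D_n|\le C\delta_n$.*

*Proof:* The variable $G=V_{n+1}-U_{n+1}(x_r^n)$ has conditional mean $\mathrm{cKG}_n(x_{n+1})$, and $0\le G\le C(1+|Z_0|)$. Since $\mathbb P_n(\mathcal E_n^c)\le Ce^{-c/\beta_n^2}$, Cauchy–Schwarz shows that $\mathbb E_n[G\mathbf 1_{\mathcal E_n}]$ is at least the positive part in (8). On $\mathcal E_n$,
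$$g_{n+1}+G=\mu_{n+1}(\xi_{n+1})-\mu_{n+1}(x_r^n)+\mu_{n+1}(x_r^n)\big(1-\mathrm{PF}_{n+1}(x_r^n)\big).$$
The event $\mathcal E_n$ is symmetric in $Z_0$, while $\xi_{n+1}$ and $\mathrm{PF}_{n+1}$ do not depend on $Z_0$. We may therefore replace $\mu_{n+1}$ by $\mu_n$ when integrating over $\mathcal E_n$. The result is at most $D_n+\gamma_n+\mu_n(x_r^n)p_n=D_n+g_n$. The bound on $D_n$ follows from (7). ∎

A small gap stays small, and it controls the true opportunity cost.

**Lemma 7.** *Almost surely on $\Omega^\circ$, for all large $n$ and all $m\ge n$,*
$$|\xi_m-\xi_n|+g_m+\mathrm{OC}(x_r^n)\le Cn^2g_n.$$

*Proof:* Condition on a central state $n$. As a process in $m$, $1-\mathrm{PF}_m(x_r^n)$ is a nonnegative martingale with mean $p_n$, closed by $\mathbf 1\{x_r^n\notin F\}$. For $i\le j$, the martingale $\hat c_{m,i}(\xi_n)$ is closed by $c_i(\xi_n)$, whose second moment is $\delta_n^2$.

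By Doob's inequalities, with probability $1-O(n^{-2})$ these processes and their closing variables are bounded by $n^2p_n$ and $n\delta_n$, respectively. By Borel–Cantelli, this holds for all large $n$. Then (6) gives $|\xi_m-\xi_n|+|x^*-\xi_n|\le Cn\delta_n$. Finally,
$$g_m\le\mu_m(\xi_m)-U_m(x_r^n)\le C|\xi_m-x_r^n|+Cn^2p_n,$$
and likewise $\mathrm{OC}(x_r^n)\le C|x^*-x_r^n|+Cn^2p_n$. Apply Lemma 4. ∎

**Theorem 1.** *For every cKG policy, almost surely on $\{\psi\in\mathcal V\}$,*
$$\limsup_{n\to\infty}n^{-1}\log\mathrm{OC}(x_r^n)<0.$$

*Proof:* For a small constant $\kappa\in(0,1)$ and a large starting time $N$, set
$$T=T_N=\kappa N/t_N.$$
Call step $n\in[N,5N)$ *good* if $n\notin S$ and the term $Ce^{-c/\beta_n^2}$ in (8) is at most $e^{-2T}$. Call it *bad* otherwise. Which case holds is known at time $n$.

If $T\ge N$, a bad step outside $S$ has $\beta_n^2\ge c/T$. By (2) there are at most $C\kappa N$ such steps. So for small $\kappa$ and large $N$, at most $N/100$ steps are bad.

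Let $A_n$ be the event that $T\ge N$ and that states $N,\dots,n$ are central with gaps at least $e^{-T}$. Note that $A_{n+1}\subset A_n\cap\mathcal E_n$. By Lemma 4 we can choose $t^\circ$ so that $|D_n|\le a_0g_n/8$. Lemmas 5 and 6 then give
$$\mathbb E_n[g_{n+1}\mathbf 1_{A_{n+1}}]\le\lambda_ng_n\mathbf 1_{A_n},\tag{9}$$
with $\lambda_n=1-a_0/4$ at good steps and $\lambda_n=1+a_0/4$ at bad steps.

Thus $g_n\mathbf 1_{A_n}/\prod_{m=N}^{n-1}\lambda_m$ is a nonnegative supermartingale that starts below 1. By Markov's inequality and Borel–Cantelli, almost surely for all large $N$,
$$g_{2N}\le N^2\prod_{n=N}^{2N-1}\lambda_n\qquad\text{on }A_{2N}.\tag{10}$$
The product is at most $e^{-a_0N/5}$.

On $\Omega^\circ$ and for large $N$, the event $A_{2N}$ can fail only if some gap is below $e^{-T}\le e^{-N}$. In either case, $\min_{N\le n\le2N}g_n\le N^2e^{-a_0N/5}$. Lemma 7 gives
$$g_n\le e^{-a_0n/11}\qquad\text{for all large }n.\tag{11}$$
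A second application of Lemma 7 bounds the opportunity cost. ∎

### A.3 Super-Exponential Convergence

Assume now that $\eta_n\le e^{-n}$. Keep the notation of the last proof, take $N$ large, and put $\rho=e^{-a_0N/12}$. Let $A_n'$ be the event that $A_n$ holds and
$$\tau_N\le N^{-2},\qquad g_m\le\rho,\qquad |\xi_m-\xi_N|\le\rho\qquad(N\le m\le n).$$
By (2), $T\le C\kappa N^2$. Hence $L_n\le CN^2$ and $\tau_n\sqrt{L_n}\le C/N$ on $A_n'$. The constants below do not depend on $\kappa$.

Let $\Sigma_n$ be the posterior covariance of the gradient of $c_1$ along $\mathbb X_0$ at $\xi_N$, and set
$$\theta_n=\sqrt{\operatorname{tr}\Sigma_n},\qquad \bar\theta_n=\theta_n+\sqrt\rho.$$
The sequence $\theta_n$ is non-increasing and at most $\tau_n$. For $x\in\mathbb X_0$, integrating the gradient along a segment gives, on $A_n'$,
$$\sqrt{\operatorname{Var}_n\big(c_i(x)-c_i(\xi_n)\big)}\le(\theta_n+\rho+|x-\xi_n|)\,|x-\xi_n|.\tag{12}$$
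By Cauchy–Schwarz, the right side also bounds $|h(x)-h(\xi_n)|$ for the update function $h$ of any candidate.

On $\mathcal E_n$ we have $\xi_{n+1}=\chi_n(-h_n(\xi_{n+1})Z)$. Combining this with (7) and (12),
$$\xi_{n+1}-\xi_n=-h_n(\xi_n)B_nZ+O\big(\bar\theta_n\delta_n(1+|Z|)^3\big).\tag{13}$$
Here $B_n$ is the derivative of $y\mapsto\chi_n(y)$ at zero, and its singular values lie in $[c,C]$. The leading term is odd in $Z$, so $|D_n|\le C\bar\theta_n\delta_n$.

We first show that the contraction factor is at most of the order of the gradient uncertainty.

**Lemma 8.** *On $A_n'$ we have $c\delta_n\sqrt{L_n}\le g_n\le C\delta_n\sqrt{L_n}$. If step $n$ is also good, then*
$$\mathbb E_n[g_{n+1}\mathbf 1_{A'_{n+1}}]\le C\bar\theta_ng_n.$$

*Proof:* The lower bound on $g_n$ follows from Lemma 4. Put $\Lambda=2\sqrt{L_n}$, so that $\bar\Phi(\Lambda)\le g_n^2$. Since $a/\tau_n\ge\Lambda$, an inactive constraint fails with probability at most $g_n^2$ at any point of the chart.

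At $\chi_n(-2\delta_n\Lambda\mathbf 1)$ the standard deviation is at most $\delta_n+C\tau_n\delta_n\Lambda\le2\delta_n$. So each active constraint also fails there with probability at most $g_n^2$. Hence $g_n\le C\delta_n\Lambda+Cg_n^2$, which gives the upper bound.

Now consider evaluating $\xi_n$, for which $h(\xi_n)=\delta_n$. If $\max_{i\le j}|Z_i|>\Lambda$, keep $x_r^n$, whose value is nonnegative. Otherwise recommend
$$x'=\chi_n(-\delta_nZ-2\varsigma\Lambda\mathbf 1),\qquad \varsigma=C_1\bar\theta_n\delta_n(1+|Z|).$$
Because $\bar\theta_n\Lambda=O(1/N)$, for large $N$ we have $|x'-\xi_n|\le C\delta_n(1+|Z|)\le\sqrt\rho/2$, with $C$ independent of $C_1$.

For a suitable $C_1$, (12) then shows that $\varsigma$ bounds both $|h(x')-\delta_n|$ and the updated standard deviation at $x'$. The updated mean of each active constraint at $x'$ is at most $-\varsigma\Lambda$. So $x'$ is infeasible with probability at most $Kg_n^2$.

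Expand $\mu_n(x')$ about $\xi_n$. The term linear in $Z$ integrates to zero, and we obtain
$$\epsilon_n\ge g_n-C\bar\theta_n\delta_n\Lambda-C\delta_n^2-Cg_n^2\ge(1-C\bar\theta_n)g_n.$$
Substitute this into (8), using $|D_n|\le C\bar\theta_n\delta_n$, $\eta_n\le\bar\theta_n$ and $e^{-2T}\le g_n^2$. ∎

The next lemma shows that two such contractions in a row reveal part of the gradient, wherever the evaluations are placed.

**Lemma 9.** *There is $a_1\in(0,1/2)$ such that, for large $N$ and $N\le n\le2N-2$, the event*
$$\mathcal B_n=A'_{n+2}\cap\{\text{steps }n,n+1\text{ are good},\ \ \theta_n\ge\sqrt\rho,\ \ \theta_{n+2}^2>(1-a_1)\theta_n^2\}$$
*satisfies $\mathbb P_n(\mathcal B_n)\le1/2$.*

*Proof:* Write $\theta=\theta_n$. On $\mathcal B_n$ we have $\bar\theta_n\le2\theta$. The matrix $\Sigma_{n+1}$ is known at time $n$, and on $\mathcal B_n$ its largest eigenvalue $\lambda$ lies in $[\theta^2/(2d),\theta^2]$. Let $e$ be a corresponding unit eigenvector, and put
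$$\Gamma_m(x)=\operatorname{Cov}_m\big(c_1(x),\partial_ec_1(\xi_N)\big).$$
The function $\Gamma_{n+1}$ is also known at time $n$.

Let $R$ be a large constant, and let $Z'$ be the analogue of $Z$ at step $n+1$. Apart from a set of conditional probability $C/R$, the following hold on $\mathcal B_n$:

1. $|Z|\le R$ and $|Z'|\le R$.
2. $g_{n+1}\le R\theta g_n$ and $g_{n+2}\le R\theta g_{n+1}$.
3. $|\Gamma_{n+1}(\xi_n)-\lambda h_n(\xi_n)\,e\cdot B_nZ|\ge\lambda|h_n(\xi_n)|/R$.

The second follows from Lemma 8 and Markov's inequality. The third holds because $e\cdot B_nZ$ has a bounded density. Fix $R$ with $C/R\le1/2$. It remains to show that the three statements cannot hold together on $\mathcal B_n$.

The second statement and Lemma 8 give $\delta_{n+1}\le CR\theta\delta_n$ and $\delta_{n+2}\le CR\theta\delta_{n+1}$. Using (7) and the Lipschitz bound, as $N\to\infty$,
$$s_{n+1}(\xi_n)=o(\delta_n),\qquad s_{n+2}(\xi_{n+1})=o(\delta_{n+1}).$$
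In particular, $h_n(\xi_n)^2=\delta_n^2-s_{n+1}(\xi_n)^2\ge\delta_n^2/4$.

Along $\mathbb X_0$, the function $\Gamma_{n+1}$ has gradient $\lambda e$ at $\xi_N$. Its Hessian is bounded by $\theta$, by Cauchy–Schwarz. Since $\rho\le\theta^2$, equation (13) and the third statement give
$$|\Gamma_{n+1}(\xi_{n+1})|\ge c\theta^2\delta_n/R-CR^3\theta^3\delta_n\ge c\theta\delta_{n+1}/R^2.$$

On the other hand, the covariance update reads
$$\Gamma_{n+1}(\xi_{n+1})=\Gamma_{n+2}(\xi_{n+1})+h_{n+1}(\xi_{n+1})\,\partial_eh_{n+1}(\xi_N).$$
Here $|\partial_eh_{n+1}(\xi_N)|^2\le\theta_{n+1}^2-\theta_{n+2}^2\le a_1\theta^2$. Therefore
$$|\Gamma_{n+1}(\xi_{n+1})|\le\theta s_{n+2}(\xi_{n+1})+\sqrt{a_1}\,\theta\delta_{n+1}=\big(\sqrt{a_1}+o(1)\big)\theta\delta_{n+1}.$$
As $\theta\delta_{n+1}>0$ on $\mathcal B_n$, the two bounds contradict each other when $a_1$ is small. ∎

**Theorem 2.** *Consider a cKG policy with $\eta_n\le e^{-n}$. Suppose that (G) holds or that $d=1$. Then, almost surely on $\{\psi\in\mathcal V\}$,*
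$$\mathrm{OC}(x_r^n)\le\exp(-n^{2-o(1)}).$$
*Moreover,*
$$\sup_xk_n(x,x)=n^{-1+o(1)},\qquad \limsup_{n\to\infty,\ n\notin S}\frac{\log\log(1/\epsilon_n)}{\log n}=2.$$

*Proof:* **Step 1: $A'_{2N}$ fails for all large $N$.** Divide the first half of $[N,2N)$ into $\lfloor N/4\rfloor$ consecutive pairs of steps. By Lemma 9, Azuma's inequality and Borel–Cantelli, almost surely for large $N$ the event $\mathcal B_n$ occurs for at most three quarters of the pairs.

On $A'_{2N}$, at least $N/20$ of the remaining pairs consist of good steps. For each of these, either $\theta_n<\sqrt\rho$ or $\theta_{n+2}^2\le(1-a_1)\theta_n^2$. Hence $\bar\theta_n\le e^{-cN}$ for $3N/2\le n\le2N$.

By Lemma 8, inequalities (9) and (10) hold for the events $A_n'$, with $\lambda_n=C\bar\theta_n\le1$ at good steps and $\lambda_n=2$ at bad steps. So on $A'_{2N}$,
$$g_{2N}\le N^22^N(Ce^{-cN})^{N/3}\le e^{-a_2N^2},$$
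where $a_2>0$ does not depend on $\kappa$. Choose $\kappa$ so that $T<a_2N^2$. This contradicts the requirement $g_{2N}\ge e^{-T}$ in $A'_{2N}$.

**Step 2: the gap reaches $e^{-T_N}$.** We claim that, on $\Omega^\circ$ and for all large $N$,
$$\min_{N\le n\le4N}g_n\le e^{-T_N}.\tag{14}$$

Suppose that $\tau_{2N}\le(2N)^{-2}$, which under (G) is guaranteed by Lemma 1. Apply Step 1 with starting time $2N$. By Lemma 2, Lemma 7 and (11), the only condition that can fail is the lower bound on the gaps. Since $T_{2N}\ge T_N$, this gives (14).

Otherwise $d=1$, and by Lemma 1 fewer than $\log(2N)$ distinct points have been evaluated by time $2N$. Some good step $n\in[N,2N)$ then repeats a point, so $\mathrm{PF}_{n+1}=\mathrm{PF}_n$ and $\xi_{n+1}=\xi_n$.

On $\mathcal E_n$, keeping the old recommendation shows that $g_{n+1}\le Cg_n$. By Lemma 4, the values of $b_n\mathrm{PF}_n$ at $x_r^n$ and $x_r^{n+1}$ are both within $C\beta_ng_n$ of $b_n(\xi_n)$. Since $x_r^n$ maximises $U_n$, the variable $G$ of Lemma 6 is at most $C\beta_ng_n|Z_0|$ on $\mathcal E_n$. Therefore
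$$a_0g_n/2\le\mathrm{cKG}_n(x_{n+1})\le C\beta_ng_n+e^{-2T_N}.$$
As $\beta_n\to0$, (14) follows in this case too.

**Step 3: the growth of $T_N$.** By (14) and Lemma 7,
$$g_n\le CN^2e^{-T_N}\qquad\text{for all }n\ge4N.\tag{15}$$
Take a good step $n\in[4N,5N)$. The left side of (8) is nonnegative, so
$$\epsilon_n\le Cg_n+2e^{-2T_N}\le e^{-T_N/2}.\tag{16}$$
By (3), $t_{5N}=O\big((t_N/N)^{(1-\alpha)/2}\big)$ for every $\alpha\in(0,1/2)$.

Let $\ell=\liminf\log(1/t_n)/\log n$, which lies in $[0,1]$ by (2). Since $t_n$ is monotone, the last bound gives $\ell\ge(1-\alpha)(1+\ell)/2$. Letting $\alpha\to0$ shows that $\ell=1$.

Thus $t_n=n^{-1+o(1)}$ and $T_N=N^{2-o(1)}$. The bound on the opportunity cost follows from (15) and Lemma 7, and the claim about $k_n$ follows from (2). Finally, the limit superior is at least 2 by (16), and at most 2 by (2) and (3). ∎

### A.4 Optima That Are Not Vertices

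The last theorem shows that one free direction at the optimum is enough for the noise to limit every algorithm.

**Theorem 3.** *For any sampling policy and any recommendations $\hat x_n$ based on $n$ evaluations,*
$$\lim_{\varepsilon\to0}\ \sup_{n\ge1}\ \mathbb P\big(\psi\in\mathcal N,\ \mathrm{OC}(\hat x_n)\le\varepsilon/n\big)=0.$$

*Proof:* Fix $\psi^\circ\in\mathcal N$ with optimum $x^\circ$, and consider problems in a small $C^2$ neighbourhood $\mathcal O$ of it. Near $x^\circ$, complete the values $y$ of the inequalities active at $x^\circ$ to a coordinate system $(y,v)$, using fixed linear functions $v$. There is at least one $v$ coordinate.

Uniformly on $\mathcal O$, the objective has positive derivatives in $y$ and is strongly concave in $v$ on $\{y=0\}$. Together with the compactness argument of Lemma 3 and $f(x^*)\ge c$, this shows that the optimum lies on $\{y=0\}$, satisfies $\nabla_vf=0$, and obeys
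$$\mathrm{OC}(x)\ge c|x-x^*|^2\qquad\text{for all }x\in\mathbb X.$$

Choose $z\in\mathbb X$ so that $u=k(\cdot,z)$ has $\nabla_vu(x^\circ)\ne0$. Shrink $\mathcal O$ so that $|\nabla_vu|\ge c$ at all its optima. Write $f=f^\perp+\zeta u$, where $\zeta=f(z)$ is standard normal and independent of $f^\perp$. Given $f^\perp$, the constraints and the data, $\zeta$ is Gaussian with variance at least $\sigma^2/(\sigma^2+n)$.

Suppose that two values $\zeta,\zeta'$ give problems in $\mathcal O$, with optima $x,x'$. Subtracting their first-order conditions gives $|\zeta-\zeta'|\le C|x-x'|$. The values of $\zeta$ for which $\psi\in\mathcal O$ and $\mathrm{OC}(\hat x_n)\le\varepsilon/n$ therefore form a set of diameter at most $C\sqrt{\varepsilon/n}$. Its conditional probability is at most $C\sqrt\varepsilon$.

By separability, finitely many such neighbourhoods cover $\mathcal N$ up to a set of arbitrarily small prior probability. This proves the claim. ∎
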